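# A Simpler Proof for Graph Reconstruction with a Betweenness Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

A betweenness query asks whether one node of a hidden graph lies on a shortest path between two others. Abrahamsen, Bodwin, Rotenberg and Stöckel proved that a randomized algorithm can learn any connected, undirected, unweighted graph with $n$ nodes and maximum degree $\Delta$ from $\tilde O(n^{3/2}\Delta^4)$ such queries.

We give a short, self-contained proof with a better bound. The algorithm draws one random sample, finds one spanning tree, and runs one breadth-first search from the sample. It needs no balanced cells, no balanced splitting, and no size estimates. We also reprove the other two theorems of that paper, obtaining:

1. $O(n^2)$ queries for arbitrary graphs, deterministically;
2. $O(n^{3/2}\Delta^3\sqrt{\log n})$ queries with high probability for connected graphs, with $\Delta^2$ in place of $\Delta^3$ if $\Delta$ is known;
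3. $O(n\Delta^2\log^2 n)$ queries with high probability for connected geodetic graphs.

**Keywords and phrases** graph reconstruction, betweenness queries, bounded degree, random sampling

## 1 Introduction

### Background and Earlier Work

In graph reconstruction, the nodes of a graph are given and the edges must be inferred by questioning an oracle. The problem arises in mapping networks and evolutionary trees, where measurements are expensive, so algorithms are judged by their number of queries. Even an oracle that reports distances must be queried $\Omega(n^2)$ times on some trees [8]. Most work therefore concerns connected graphs of small maximum degree $\Delta$.

For these graphs, Mathieu and Zhou [6] gave an algorithm using $\tilde O(n^{3/2}\Delta^4)$ distance queries; see also Kannan, Mathieu and Zhou [5]. It covers the edges by small overlapping Voronoi cells, whose centers come from a multi-round procedure of Thorup and Zwick [9]. Mathieu and Zhou later analyzed a simpler algorithm based on a single random sample, with the weaker bound $\tilde O(n^{5/3})$ for bounded degree [7]. Buraczewski and Gawrychowski [3] recently reached $n^{4/3+o(1)}$ distance queries for bounded degree by making the cell construction recursive. Their theorem does not cover weaker oracles.

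Abrahamsen, Bodwin, Rotenberg and Stöckel [1] introduced the weaker *betweenness* oracle. Their central result [1, Theorem 21] is that $\tilde O(n^{3/2}\Delta^4)$ queries still suffice. Their proof, the only earlier one we know, has three parts.

- A recursion builds shortest path trees with nearly linear query cost. It locates balanced splitting nodes by sampling and Chernoff bounds.
- The center selection of [6, 9] is imported to make every cell small. This requires repeated resampling and further size estimates.
- Each cell is reconstructed by a separate quadratic algorithm.

### Our New Proof

Two observations replace these three parts.

The first is that *the cells need not be small*. We run a breadth-first search from a uniform sample. Each node $x$ carries a list $L(x)$ that contains its neighbors, and each child obtains its list by filtering that of its parent. The cost is then linear in the list lengths, so only their sum matters. Once $x$ is three steps from the sample, a node $u$ can be in $L(x)$ only if $u$ is closer to $x$ than to the sample. For each $u$, few nodes $x$ qualify.

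The second is that *one spanning tree is enough*. Two queries reveal how the distance to a given node changes across a known edge. Hence any spanning tree yields all distances from any source in fewer than $2n$ queries. We can afford about $n^{3/2}$ queries for this one tree, which makes balanced splitting unnecessary.

Several ingredients are borrowed. The lists of the sampled nodes are overlapping cells like those of [6], which also uses the fact that a few steps from a center make up for the overlap. The bound on the number of nodes closer to $u$ than a random sample is the bunch bound of Thorup and Zwick [10]. Sampling to hit long paths goes back to Ullman and Yannakakis [11]. The marking operation of Section 5 is the splitting of starshaped sets from [1], used without any balance condition. Reducing the height and then working from the top down is a known strategy for hidden trees [2, 4]. Everything we need from these papers is proved below.

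### Our Results

Our main result implies Theorem 21 of [1].

▶ **Theorem.** *A connected hidden graph of maximum degree $\Delta$ can be reconstructed with $O(n^{3/2}\Delta^3\sqrt{\log n})$ betweenness queries with high probability, without knowledge of $\Delta$. If $\Delta$ is known, the bound is $O(n^{3/2}\Delta^2\sqrt{\log n})$.*

Its proof consists of Claims 5 and 6 and Sections 4–6. The two claims alone already give Theorem 9 of [1].

▶ **Theorem.** *Any hidden graph can be reconstructed deterministically with $O(n^2)$ betweenness queries.*

For completeness, Section 7 reproves Theorem 28 of [1], saving a factor of $\Delta$. That section stays closer to earlier methods and is not needed for the main result.

▶ **Theorem.** *A connected geodetic hidden graph of maximum degree $\Delta$ can be reconstructed with $O(n\Delta^2\log^2 n)$ betweenness queries with high probability.*

Here "with high probability" means with probability at least $1-n^{-c}$, for any fixed $c>0$. The hidden constants depend only on $c$. All three algorithms run in polynomial time and always return the correct graph. Stopping a randomized one when it exceeds its budget gives a Monte Carlo algorithm with a worst-case query bound, as in [1].

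## 2 Terminology

The hidden graph $G=(V,E)$ is undirected and unweighted, with $n\ge2$ nodes and maximum degree $\Delta$. It is connected everywhere except in Theorem 4. We write $N(x)$ for the set of neighbors of $x$.

▶ **Definition 1** (Betweenness). A node $p$ is *between* $x$ and $v$ if it lies on a shortest path from $x$ to $v$. It is *strictly between* them if also $p\notin\{x,v\}$. The query $\operatorname{bet}(x,p,v)$ returns 1 (true) if $p$ is between $x$ and $v$, and 0 (false) otherwise.

We will often use the equivalence
$$\operatorname{bet}(x,p,v)\text{ and }\operatorname{bet}(p,u,v)\quad\Longleftrightarrow\quad\operatorname{bet}(x,p,u)\text{ and }\operatorname{bet}(x,u,v).\tag{1}$$
It holds because, by the triangle inequality, each side is equivalent to $\operatorname{dist}(x,p)+\operatorname{dist}(p,u)+\operatorname{dist}(u,v)=\operatorname{dist}(x,v)$.

▶ **Definition 2** (Closed Set). A set $X\subseteq V\setminus\{x\}$ is *closed towards* $x$ if it contains every node strictly between $x$ and a member of $X$. In the language of [1], the set $X\cup\{x\}$ is starshaped with center $x$.

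▶ **Definition 3** (Geodetic). A connected graph is *geodetic* if every two nodes are joined by exactly one shortest path.

## 3 Reconstruction of General Graphs

We begin with the quadratic bound, since it introduces our two basic tools.

▶ **Theorem 4.** *A deterministic algorithm learns any hidden graph, connected or not, with $O(n^2)$ betweenness queries.*

The first tool finds an edge.

▶ **Claim 5.** *Given a nonempty set $X$ that is closed towards $x$, one can find a neighbor of $x$ in $X$ with $|X|$ queries.*

**Proof.** Start with any $p\in X$. For each $q\in X$ in turn, replace $p$ by $q$ if $\operatorname{bet}(x,q,p)$. By (1), the final value $p^*$ is between $x$ and every earlier value of $p$.

Suppose that some $q$ is strictly between $x$ and $p^*$. Then $q\in X$, and by (1), $q$ is between $x$ and every value of $p$. So $q$ replaced $p$ when its turn came, and $p^*$ is between $x$ and $q$. This is impossible, as $q$ is closer to $x$ than $p^*$ is. Hence $p^*$ is adjacent to $x$. ◀

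The second tool carries a distance across a known edge with two queries.

▶ **Claim 6.** *For every edge $(x,y)$ and every node $u$,*
$$\operatorname{dist}(u,y)=\operatorname{dist}(u,x)+\operatorname{bet}(u,x,y)-\operatorname{bet}(u,y,x).$$
*Consequently, given any spanning tree of $G$, one can learn all distances from $u$ with fewer than $2n$ queries.*

**Proof.** The difference $\operatorname{dist}(u,y)-\operatorname{dist}(u,x)$ is $1$, $0$ or $-1$. It is $1$ iff $\operatorname{bet}(u,x,y)$, and it is $-1$ iff $\operatorname{bet}(u,y,x)$. For the second statement, start from $\operatorname{dist}(u,u)=0$ and apply the identity along the $n-1$ tree edges. ◀

**Proof of Theorem 4.** As in [1], the queries $\operatorname{bet}(u,u,v)$ identify the components, so we may assume that $G$ is connected. Fix a node $r$. For each $v\ne r$, use $n$ queries to find the nodes other than $v$ that are between $v$ and $r$. By (1), this set is closed towards $v$, so Claim 5 finds a neighbor of $v$ that is closer to $r$. These edges form a spanning tree. Claim 6 now gives all pairwise distances, and hence all edges. Each stage takes $O(n^2)$ queries. ◀

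## 4 Finding a Net

This section contains the only use of randomness in the main proof.

▶ **Definition 7** (Net). Let $h$ be a positive integer. A nonempty set $A\subseteq V$ is an *$h$-net* if it meets every set of at least $h$ nodes that has one of the forms
$$\{w\mid w\text{ is strictly between }x\text{ and }y\}\qquad\text{or}\qquad\{w\mid\operatorname{dist}(x,w)<\operatorname{dist}(x,y)\},$$
where $x,y\in V$.

▶ **Lemma 8.** *A sample of $k=\lceil(c+3)(n/h)\ln n\rceil$ independent uniform nodes is an $h$-net with probability at least $1-n^{-c}$.*

**Proof.** There are at most $2n^2$ sets to meet. Each is missed with probability at most $e^{-hk/n}\le n^{-c-3}$. Take a union bound. ◀

## 5 Reconstruction of a Spanning Tree

▶ **Lemma 9.** *There is an algorithm that, given any $A\subseteq V$, finds a spanning tree of $G$. If $A$ is an $h$-net, it uses at most $n|A|+2\Delta hn$ queries.*

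Fix a root $r$. Every node $v\ne r$ holds a pointer $\pi(v)$, initially $r$. At the start, only $r$ is marked. To *mark* an unmarked node $p$, let $x=\pi(p)$, and query $\operatorname{bet}(x,p,v)$ for every $v\ne p$ that points to $x$. Whenever the answer is true, set $\pi(v)\leftarrow p$; we say that $v$ *moves*.

▶ **Claim 10.** *After any sequence of markings, the following holds for every $v\ne r$. The node $\pi(v)$ differs from $v$ and is between $r$ and $v$. Moreover, every node strictly between $\pi(v)$ and $v$ is unmarked and points to $\pi(v)$.*

**Proof.** This is true initially. Suppose that it is true just before we mark $p$, and let $x=\pi(p)$.

If $v$ moves, then $\operatorname{bet}(r,x,v)$ and $\operatorname{bet}(x,p,v)$ give $\operatorname{bet}(r,p,v)$ by (1). Let $u$ be strictly between $p$ and $v$. By (1), $u$ is strictly between $x$ and $v$, and $\operatorname{bet}(x,p,u)$ holds. So $u$ was unmarked and pointed to $x$. It stays unmarked and moves together with $v$.

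If $v$ does not move, let $u$ be strictly between $\pi(v)$ and $v$. The statement can fail only if $u=p$ or $u$ moves. In either case $u$ pointed to $x$, so $\pi(v)=x$, and $\operatorname{bet}(x,p,u)$ holds. By (1), $p$ is then strictly between $x$ and $v$. So $v$ moves, a contradiction. ◀

**Proof of Lemma 9.** First mark all nodes of $A\setminus\{r\}$, using at most $n|A|$ queries. Then, while some unmarked node points to a node $x$, perform the following *step at $x$*. The unmarked nodes pointing to $x$ form a set closed towards $x$, by Claim 10. Use Claim 5 to find a neighbor of $x$ among them, and mark it.

When all nodes are marked, Claim 10 shows that each $\pi(v)$ is adjacent to $v$ and closer to $r$. The pointers therefore form a spanning tree.

A step at $x$ costs at most two queries per node pointing to $x$; charge the queries to those nodes. There are at most $\Delta$ steps at $x$, since each marks a new neighbor of $x$. Once $A$ is marked, no node of $A$ is strictly between $\pi(v)$ and $v$. If $A$ is an $h$-net, this gives $\operatorname{dist}(\pi(v),v)\le h$. Every move of $v$ reduces this distance, so $\pi(v)$ takes at most $h$ values during the steps. Thus each node is charged at most $2\Delta h$ queries. ◀

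## 6 Reconstruction of Degree-Bounded Graphs

▶ **Theorem 11.** *There is a randomized algorithm that always learns a connected hidden graph of maximum degree $\Delta$, and with high probability uses $O(n^{3/2}\Delta^3\sqrt{\log n})$ betweenness queries. It does not need to know $\Delta$. If $\Delta$ is given, the bound improves to $O(n^{3/2}\Delta^2\sqrt{\log n})$.*

Fix a nonempty set $A\subseteq V$, and write $\rho(v)=\min_{a\in A}\operatorname{dist}(a,v)$. In this section, a *child* of $x$ is a neighbor $y$ with $\rho(y)=\rho(x)+1$. Every node outside $A$ is a child of some node.

▶ **Definition 12** (List). The *list* of a node $x$ is
$$L(x)=\{u\in V\mid\rho(x)+\operatorname{dist}(x,u)\le\rho(u)+2\}.$$

That is, $u\in L(x)$ if going from $A$ to $u$ by way of $x$ adds at most two edges to the shortest route.

▶ **Claim 13.** *For every node $x$ we have $N(x)\subseteq L(x)$. If $y$ is a child of $x$, then $L(y)\subseteq L(x)$.*

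**Proof.** If $u\in N(x)$, then $\rho(x)\le\rho(u)+1$ and $\operatorname{dist}(x,u)=1$, so $u\in L(x)$. If $y$ is a child of $x$, then every $u$ satisfies
$$\rho(x)+\operatorname{dist}(x,u)\le\rho(x)+1+\operatorname{dist}(y,u)=\rho(y)+\operatorname{dist}(y,u),$$
which gives the second inclusion. ◀

▶ **Claim 14.** *If $A$ is an $h$-net, then $\sum_{x\in V}|L(x)|\le n\big((\Delta^2+1)|A|+h\big)$.*

**Proof.** Fix $u$, and count the nodes $x$ with $u\in L(x)$. At most $(\Delta^2+1)|A|$ nodes have $\rho(x)\le2$. If $\rho(x)\ge3$ and $u\in L(x)$, then $\operatorname{dist}(u,x)<\rho(u)$. The nodes satisfying this inequality form a set of the second kind in Definition 7, and this set misses $A$. So there are fewer than $h$ of them. ◀

**Proof of Theorem 11.** Draw $A$ as in Lemma 8, with $h$ chosen below. Find a spanning tree by Lemma 9, and use Claim 6 to learn all distances from each node of $A$. We then know $\rho$.

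Call $x$ *settled* once we know $L(x)$ and the distance from $x$ to each of its members. The nodes of $A$ are already settled. By Claim 13, we know all neighbors of a settled node, since they are the members of its list at distance 1.

While a settled node $x$ has an unsettled child $y$, apply the identity of Claim 6 to the edge $(x,y)$ and each $u\in L(x)$. This gives $\operatorname{dist}(y,u)$ for all $u\in L(x)$ with $2|L(x)|$ queries. Since $L(y)\subseteq L(x)$, the node $y$ is now settled. By induction on $\rho$, every node is eventually settled. Thus all edges are found, whatever $A$ is.

With high probability $A$ is an $h$-net. Each node has at most $\Delta$ children, so by Lemma 9 and Claim 14 the number of queries is then at most
$$\big(n|A|+2\Delta hn\big)+2n|A|+2\Delta\sum_{x\in V}|L(x)|\;\le\;7\Delta^3n|A|+4\Delta hn.$$
Taking $h=\lceil\sqrt{n\ln n}\,\rceil$ gives $|A|=O(\sqrt{n\log n})$ and proves the first bound.

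Now suppose that $\Delta$ is given. If $\Delta\le\sqrt n$, take $h=\lceil\Delta\sqrt{n\ln n}\,\rceil$. Then $|A|=O(\sqrt{n\log n}/\Delta)$, and the second bound follows. If $\Delta>\sqrt n$, Theorem 4 already meets that bound. ◀

▶ Remark. With a distance oracle, every distance used in this proof can be queried directly, and no spanning tree is needed. Sections 4 and 6 alone therefore reprove the bounded-degree theorem of Mathieu and Zhou [6].

## 7 Reconstruction of Geodetic Graphs

▶ **Theorem 15.** *There is a randomized algorithm that always learns a connected geodetic hidden graph of maximum degree $\Delta$, and with high probability uses $O(n\Delta^2\log^2n)$ betweenness queries. It does not need to know $\Delta$.*

Throughout this section $G$ is geodetic. Fix a root $r$. The shortest paths from $r$ form a tree $T$, and child, sibling, ancestor and depth now refer to $T$. Let $D(x)$ be the set of descendants of $x$, including $x$. The query $\operatorname{bet}(r,x,v)$ tests whether $v\in D(x)$.

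We first learn $T$ by sorting random paths, a method used for hidden trees by Wang and Honorio [12].

▶ **Lemma 16.** *The tree $T$ can be learned without error, with high probability using $O(n(\Delta+\log n)\log n)$ queries.*

**Proof.** A recursive call receives a node $x$ and the set $D(x)$, of size $m$. The first call has $x=r$. Choose $u\in D(x)$ uniformly. Find the nodes between $x$ and $u$, and sort them by ancestry to obtain the tree path $P$ from $x$ to $u$. By binary search, assign each node of $D(x)\setminus P$ to its deepest ancestor on $P$.

The nodes assigned to $z\in P$ form the union of the sets $D(y)$ over the children $y\notin P$ of $z$. Any union of such sets is closed towards $z$. We can therefore repeatedly find one such child $y$ by Claim 5, identify $D(y)$ by ancestry queries, and remove it. The whole call uses $O(m(\Delta+\log m))$ queries. Recurse on each set $D(y)$ found.

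The nodes $w\in D(x)$ with $|D(w)|>m/2$ form a path from $x$ down to some node $s$. With probability more than $1/2$ we have $u\in D(s)$. In that case $P$ contains this path, and every subcall has size at most $m/2$.

Hence, for a fixed node, the expected size of the call containing it at recursion level $i$ is at most $(3/4)^in$, where the size is 0 if there is no such call. By Markov's inequality and a union bound, there are $O(\log n)$ levels with high probability. Calls at the same level receive disjoint sets, so the bound follows. ◀

Every edge outside $T$ joins nodes of equal depth, since otherwise its deeper endpoint would have two shortest paths to $r$. To find these edges we use a version of the search in [1, Lemma 33].

▶ **Claim 17.** *Suppose that $T$ is known. Let $y$ and $y'$ be distinct children of $z$, and let $v\in D(y')$. Then $O(\Delta\log n)$ queries find all neighbors of $v$ in $D(y)$.*

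**Proof.** Let $t$ be the last node of $D(y)$ on the shortest path from $y$ to $v$. By uniqueness of shortest paths, this path follows $T$ from $y$ to $t$. So for $w\in D(y)$, the query $\operatorname{bet}(y,w,v)$ is true iff $t\in D(w)$. One query thus tells on which side of a given edge of $T[D(y)]$ the node $t$ lies.

Every subtree with $m\ge2$ nodes has an edge with at least $(m-1)/\Delta\ge m/(2\Delta)$ nodes on each side: take the edge from a centroid to its largest branch. Repeatedly querying such an edge and keeping the side containing $t$ finds $t$ in $O(\Delta\log n)$ queries.

Put $\ell=\operatorname{dist}(z,v)$. The shortest path from $z$ to $v$ avoids $y$, so $\operatorname{dist}(y,v)$ is $\ell$ or $\ell+1$. The query $\operatorname{bet}(y,z,v)$ decides which. We can then compute $\operatorname{dist}(t,v)=\operatorname{dist}(y,v)-\operatorname{dist}(y,t)$ and see whether $t$ is adjacent to $v$.

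No other node needs testing. If $u\in D(y)$ is adjacent to $v$, then $(u,v)$ is not a tree edge, so $u$ has the same depth as $v$ and $\operatorname{dist}(y,u)=\ell-1$. The path from $y$ through $u$ to $v$ has length $\ell$ and is therefore shortest. Hence $u=t$. ◀

**Proof of Theorem 15.** Learn $T$ by Lemma 16. Apply Claim 17 to every triple $(y,y',v)$ in which $y$ and $y'$ are distinct siblings, $|D(y')|\le|D(y)|$, and $v\in D(y')$.

The endpoints of an edge outside $T$ have equal depth, so they descend from distinct children of their lowest common ancestor. Every such edge is therefore found.

For a fixed $v$ there are at most $\log_2n$ choices of $y'$, because the number of descendants more than doubles from each such $y'$ to its parent. For each $y'$ there are fewer than $\Delta$ choices of $y$. So there are at most $n\Delta\log_2n$ triples, and they cost $O(n\Delta^2\log^2n)$ queries in total. This bound also covers the cost of Lemma 16. ◀
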